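\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Xs}{\mathcal{X}_s}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\Out}{\mathsf{Out}}

\begin{document}
\title{Sound and Complete Certificates for Stabilizing Discrete-Time
Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sound and Complete Certificates for Stabilization}
\institute{}
\maketitle

\begin{abstract}
We study certificates for the property that a discrete-time stochastic
system converges to a given region with probability~$1$. Ansaripour et al.\
proposed stabilizing ranking supermartingales for this purpose. We show that
their soundness theorem is false, and we replace it by an equivalence. For
any measurable state space and any initial distribution, convergence is
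almost sure if and only if one scalar function satisfies one expected
decrease inequality. A second function certifies the exact probability of
convergence. This extends to all $\omega$-regular properties, for which
earlier scalar certificates are complete only up to an arbitrarily small
error. For continuous dynamics and compact action spaces, we show that any
stabilizing controller, even one with memory and randomization, yields a
deterministic state feedback policy with a certificate. On compact state
spaces with smoothing noise, this certificate can be taken Lipschitz
continuous and valid for all initial states at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

A control policy obtained by learning comes with no proof that it behaves
correctly. A common remedy is to search for the policy together with a
\emph{certificate}, a function of the state whose one-step behavior implies
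the desired long-term property. This approach needs certificates that are
\emph{sound}, so that they never endorse an incorrect policy. Ideally they
are also \emph{complete}, so that a policy with a certificate exists whenever
the control problem has a solution.

The property considered here is almost-sure (a.s.) asymptotic stability: the
distance from the state to a given region tends to~$0$ with probability~$1$.
If the region cannot be left, ranking supermartingales certify this
property~\cite{CS13,LZCH22}. To handle regions that can be left, Ansaripour,
Chatterjee, Henzinger, Lechner and \v{Z}ikeli\'c~\cite{ACHLZ23} introduced
\emph{stabilizing ranking supermartingales (sRSMs)}. Their main theorem
asserts that sRSMs are sound for systems with bounded steps. They give no
converse.

The strongest later results that we know of concern $\omega$-regular
properties of a fixed Markov chain. Kura and Unno~\cite{KU26} give complete
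certificates whose values are probability distributions. Abate, Giacobbe,
Ichtchenko and Roy~\cite{AGIR26} reduce these properties to safety and
reachability obligations on general state spaces, and derive complete scalar
certificates on countable ones. Labbadi, Majumdar, Sathiyanarayana and
Soudjani~\cite{LMSS26} give a complete reachability rule on general state
spaces. We take the combination of the last two works as the state of the art
for scalar certificates. For each Streett pair, it uses an auxiliary region
and separate functions for safety, drift and progress. For probabilities
below~$1$, it is complete only up to an error $\varepsilon>0$. Moreover,
convergence to a region is an infinite conjunction of persistence properties,
one for each neighborhood of the region.

We make three contributions.
\begin{enumerate}
\item \textbf{A sound and complete certificate.} We give a counterexample to
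the main theorem of~\cite{ACHLZ23} (Proposition~\ref{prop:false}). We then
define \emph{graded ranking supermartingales (gRSMs)}, which adapt the
antitone ranking functions of Kenyon-Roberts and Ong~\cite{KO21} from
termination to stability. We prove that one such function characterizes
a.s.\ asymptotic stability from any given initial distribution, assuming
only measurability (Theorem~\ref{thm:main}). It also bounds the time spent
away from the region (Theorem~\ref{thm:bound}).

\item \textbf{Exact quantitative completeness.} With one function per Streett
pair and one further function, we certify the exact probability of stability
or of any $\omega$-regular property on general state spaces
(Theorem~\ref{thm:exact}). This removes the error $\varepsilon$
of~\cite{AGIR26}.

\item \textbf{Completeness for control.} For continuous dynamics and compact
action spaces, a state feedback policy with a gRSM exists whenever any
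controller stabilizes the system (Theorem~\ref{thm:control}). On compact
state spaces with smoothing noise, one Lipschitz gRSM covers all initial
states (Theorem~\ref{thm:lipschitz}). For arbitrary noise, we determine
exactly when one gRSM covers all initial states, and show that this can fail
(Theorem~\ref{thm:global}).
\end{enumerate}

\paragraph{Organization} Section~\ref{sec:prelims} fixes the model.
Section~\ref{sec:theory} treats a fixed policy, and
Section~\ref{sec:control} treats the existence of policies.
Section~\ref{sec:related} discusses related work and the origins of our
techniques, and Section~\ref{sec:conclusion} concludes. The appendices
contain the standard results that we use and the deferred proofs.

\section{Preliminaries}\label{sec:prelims}

A system evolves according to
\[ x_{t+1}=f(x_t,u_t,\omega_t), \]
with states $x_t\in\X\subseteq\mathbb{R}^n$, actions
$u_t\in\U\subseteq\mathbb{R}^m$ and independent disturbances
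$\omega_t\in\mathbb{R}^p$ of common law~$d$. The nonempty sets $\X,\U$ and
the map $f$ are Borel. A \emph{policy} is a Borel map $\pi:\X\to\U$. Setting
$u_t=\pi(x_t)$ gives a Markov chain with kernel $P$, and we write
\[ PV(x)=\int V(y)\,P(x,\mathrm{d}y)
        =\EE_{\omega\sim d}\big[V(f(x,\pi(x),\omega))\big]. \]
The law of the trajectory is $\PP_\mu$ for an initial distribution $\mu$ and
$\PP_x$ for an initial state $x$.

\paragraph{Almost-sure asymptotic stability} Fix a nonempty Borel set
$\Xs\subseteq\X$. The \emph{deviation} of a state is
\begin{equation}\label{eq:c}
c(x)=\min\Big\{1,\ \inf_{y\in\Xs}\|x-y\|_1\Big\}.
\end{equation}
Let $\Stab$ be the event that $c(x_t)\to0$. For $\eta\in(0,1]$, let
$\Out_\eta=|\{t\ge0 : c(x_t)\ge\eta\}|$. Then $\Stab$ holds exactly when
every $\Out_\eta$ is finite.

\begin{definition}
The set $\Xs$ is \emph{a.s.\ asymptotically stable from $\mu$} if
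$\PP_\mu[\Stab]=1$. It is \emph{globally a.s.\ asymptotically stable} if
$\PP_x[\Stab]=1$ for all $x\in\X$.
\end{definition}
The global notion is the one used in~\cite{ACHLZ23}.

\paragraph{Assumptions} Theorems~\ref{thm:main}--\ref{thm:exact} hold for
\emph{any} Markov kernel $P$ on \emph{any} measurable space $\X$, and for
\emph{any} measurable deviation $c:\X\to[0,1]$. For example, if $c$ is the
indicator of $\X\setminus\Xs$, then $\Stab$ says that the trajectory
eventually stays in $\Xs$. Continuity and compactness assumptions appear only
in Section~\ref{sec:control}. We use the conventions $e^{-\infty}=0$ and
$a/\infty=0$.

\section{Theoretical Results}\label{sec:theory}

Throughout this section the policy, and hence the kernel $P$, is fixed.

\paragraph{Prior work -- stabilizing ranking supermartingales (sRSMs)}
Suppose that no step of the system is longer than $\Delta$ in the
$l_1$-norm.

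\begin{definition}[\cite{ACHLZ23}]
Given $\epsilon,M,\delta>0$, an \emph{sRSM} for $\Xs$ is a function
$V:\X\to[0,\infty)$ with Lipschitz constant $L_V$ such that
$PV\le V-\epsilon$ on $\{V\ge M\}$, and $V\ge M+L_V\Delta+\delta$ on
$\X\setminus\Xs$.
\end{definition}

Theorem~1 of~\cite{ACHLZ23} states that an sRSM implies global a.s.\
asymptotic stability. This is not the case.

\begin{proposition}\label{prop:false}
There is a system with Lipschitz dynamics on a compact interval that has an
sRSM and satisfies $\PP_x[\Stab]=0$ for every state $x$.
\end{proposition}

\begin{proof}
Let $\X=[0,4]$, $\Xs=[0,3]$ and
$f(x,u,\omega)=\min\{4,\max\{0,x+\omega\}\}$. Let $\omega=1$ with probability
$1/4$ and $\omega=-1$ otherwise. Take $V(x)=x$ and $M=L_V=\Delta=\delta=1$.
For $x\ge1$ we have
\[ PV(x)\le\tfrac34(x-1)+\tfrac14(x+1)=V(x)-\tfrac12, \]
and $V>3$ outside $\Xs$. So $V$ is an sRSM with $\epsilon=1/2$. Four
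consecutive disturbances equal to~$1$ take any state to the state~$4$, whose
deviation is~$1$. By the second Borel--Cantelli lemma, this a.s.\ happens
infinitely often. \qed
\end{proof}

The gap is in Claim~2 of the proof in~\cite{ACHLZ23}. The maximal inequality
used there bounds the probability of leaving $\Xs$ during \emph{one}
excursion from $\{V\le M\}$, but a trajectory may make infinitely many
excursions. The example also contradicts Theorem~2 of~\cite{ACHLZ23}, which
bounds the expected time spent outside~$\Xs$. It says nothing about whether
the particular policies learned in that work are stabilizing.

\paragraph{Our certificate -- graded ranking supermartingales (gRSMs)} To
restore soundness, we forbid an expected increase at any state. To obtain
completeness, we let the required decrease become small when the deviation
is small or, as in~\cite{KO21,MMKK18}, when the certificate is large.

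A \emph{rate} is a nondecreasing function $\gamma:[0,1]\to[0,\infty)$ with
$\gamma(0)=0$ and $\gamma(s)>0$ for $s>0$.

\begin{definition}[Graded ranking supermartingales]\label{def:grsm}
A measurable function $V:\X\to[0,\infty]$ is a \emph{gRSM} if there is a rate
$\gamma$ such that
\begin{equation}\label{eq:grsm}
PV(x)+\gamma\Big(\frac{c(x)}{1+V(x)}\Big)\le V(x)
\qquad\text{for all }x\in\X.
\end{equation}
\end{definition}

The condition is void where $V=\infty$, so $\{V<\infty\}$ plays the role of
an invariant. We may always assume that $\gamma$ is $1$-Lipschitz, since
$s\mapsto\int_0^s\min\{1,\gamma(r)\}\,\mathrm{d}r$ is a rate that does not
exceed $\gamma$.

\begin{example}
Let $\X=[0,1]$, $\Xs=[0,1/2]$ and $x_{t+1}=\min\{1,\omega_tx_t\}$, with
$\omega_t$ uniform on $\{1/9,9/4\}$. From every $x>0$, the complement of
$\Xs$ is visited with positive probability. The function $V(x)=\sqrt{x}$
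satisfies $PV\le\frac{11}{12}V$ and $V\ge c$, so it is a gRSM with
$\gamma(s)=s/12$.
\end{example}

\begin{example}
Consider the simple symmetric random walk on $\mathbb{N}_0$, absorbed in
$\Xs=\{0\}$. The function $V(x)=\sqrt{x}$ satisfies
$PV(x)\le V(x)-x^{-3/2}/8$ for $x\ge1$, so it is a gRSM with
$\gamma(s)=s^3/8$. The expected absorption time is infinite. Hence no finite
nonnegative function decreases in expectation by a fixed positive amount
outside $\Xs$, and the denominator in~\eqref{eq:grsm} cannot be dropped.
\end{example}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
For every initial distribution $\mu$, we have $\PP_\mu[\Stab]=1$ if and only
if there is a gRSM $V$ with $\int V\,\mathrm{d}\mu<\infty$. In particular,
$\Xs$ is globally a.s.\ asymptotically stable if and only if for each state
$x$ there is a gRSM that is finite at $x$.
\end{theorem}

\begin{proof}
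We prove two claims. The first gives soundness. The second constructs a
family of gRSMs for an arbitrary chain, stable or not. We then show that, for
a stable chain, some member of this family is integrable.

\medskip\noindent\emph{Claim 1.} If $V$ is a gRSM that is finite $\mu$-almost
everywhere, then $\PP_\mu[\Stab]=1$.

\smallskip\noindent
Put $s_t=c(x_t)/(1+V(x_t))$. By~\eqref{eq:grsm} and the Markov property,
Proposition~\ref{prop:mart} in Appendix~\ref{app:tools} applies to
$Y_t=V(x_t)$ and $D_t=\gamma(s_t)$. So a.s.\ $\sup_tV(x_t)<\infty$ and
$\sum_t\gamma(s_t)<\infty$. Since $\gamma$ is nondecreasing and positive on
$(0,1]$, the latter forces $s_t\to0$. Hence $c(x_t)=s_t(1+V(x_t))\to0$.

\medskip
For the second claim, define for $k\ge1$ and $\lambda>0$
\begin{equation}\label{eq:ck}
c_k=\min\{1,\max\{0,2kc-1\}\},
\end{equation}
and let
\begin{equation}\label{eq:vk}
C_k=\sum_{t\ge0}c_k(x_t),\qquad
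v_{k,\lambda}(x)=1-\EE_x\big[e^{-\lambda C_k}\big].
\end{equation}
We have $c_k=1$ where $c\ge1/k$, and $c_k=0$ where $c\le1/(2k)$. Thus
$C_k\le\Out_{1/(2k)}$. The function $v_{k,\lambda}$ is measurable, takes
values in $[0,1]$ and is nondecreasing in $\lambda$.

\medskip\noindent\emph{Claim 2.} For every nonincreasing sequence
$(\lambda_k)_{k\ge1}$ of positive numbers,
$V=\sum_{k\ge1}v_{k,\lambda_k}$ is a gRSM.

\smallskip\noindent
Write $v_k=v_{k,\lambda_k}$. Splitting off the first term of $C_k$ and using
the Markov property gives $1-v_k=e^{-\lambda_kc_k}(1-Pv_k)$. Therefore
\begin{equation}\label{eq:drift}
v_k-Pv_k=(e^{\lambda_kc_k}-1)(1-v_k)\ \ge\ \lambda_kc_k(1-v_k)\ \ge\ 0.
\end{equation}
Fix $x$ with $V(x)<\infty$. By monotone convergence,
\begin{equation}\label{eq:sum}
V(x)-PV(x)=\sum_{k\ge1}\big(v_k(x)-Pv_k(x)\big),
\end{equation}
and all terms are nonnegative. Let $s=c(x)/(1+V(x))$. If $s=0$, then
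\eqref{eq:grsm} holds at $x$ for every rate.

Otherwise let $N=\lceil1/s\rceil$, so that $c(x)\ge1/N$ and $V(x)<N$. The
$2N$ numbers $v_{N+1}(x),\dots,v_{3N}(x)$ sum to less than $N$. So one of
them, say $v_k(x)$, is below $1/2$. Since $k>N$, we have $c_k(x)=1$. Now
\eqref{eq:drift} and~\eqref{eq:sum} give
\[ V(x)-PV(x)\ge\lambda_k/2\ge\lambda_{3N}/2. \]
Thus~\eqref{eq:grsm} holds with $\gamma(0)=0$ and
$\gamma(s)=\lambda_{3\lceil1/s\rceil}/2$ for $s>0$. This is a rate because
$(\lambda_k)$ is positive and nonincreasing.

\medskip\noindent\emph{The claims imply the theorem.} Claim~1 gives the ``if''
direction. Conversely, let $\PP_\mu[\Stab]=1$. Then each $C_k$ is
$\PP_\mu$-a.s.\ finite, so by dominated convergence
\[ \int v_{k,\lambda}\,\mathrm{d}\mu
   =\EE_\mu\big[1-e^{-\lambda C_k}\big]\longrightarrow0
   \qquad\text{as }\lambda\downarrow0. \]
Choose $\lambda_1\ge\lambda_2\ge\dots>0$ with
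$\int v_{k,\lambda_k}\,\mathrm{d}\mu\le2^{-k}$. The gRSM of Claim~2 then
satisfies $\int V\,\mathrm{d}\mu\le1$. \qed
\end{proof}

\paragraph{Bounds on stabilization time} The next result replaces Theorem~2
of~\cite{ACHLZ23}. The random walk above shows that a gRSM cannot bound the
expectation of $\Out_\eta$ in general. It always bounds the tail.

\begin{theorem}[Proof in Appendix~\ref{app:proofs}]\label{thm:bound}
Let $V$ be a gRSM with rate $\gamma$, let $V(x)<\infty$ and let
$\eta\in(0,1]$.
\begin{enumerate}
\item For all $t,r>0$, we have
$\displaystyle \PP_x[\Out_\eta\ge t]\le
\frac{V(x)}{r}+\frac{V(x)}{t\,\gamma(\eta/(1+r))}$.
\item If $V\le\Gamma<\infty$ on $\X$, then
$\EE_x[\Out_\eta]\le V(x)/\gamma(\eta/(1+\Gamma))$.
\end{enumerate}
\end{theorem}

\paragraph{Exact probabilities and $\omega$-regular properties} Given
measurable deviations $c^1,\dots,c^\ell:\X\to[0,1]$ and measurable sets
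$R^1,\dots,R^\ell\subseteq\X$, consider the event
\[ \Phi=\bigcap_{i=1}^{\ell}\Big(\{c^i(x_t)\to0\}\cup
   \{x_t\in R^i\text{ for infinitely many }t\}\Big). \]
For $\ell=1$ and $R^1=\emptyset$, this is $\Stab$. If the $c^i$ are
indicators, it is a Streett condition. Every $\omega$-regular property takes
this form in the product of the chain with a deterministic Streett
automaton~\cite[Remark~2.4]{AGIR26}.

\begin{definition}\label{def:quant}
Let $h:\X\to[0,1]$ and $V^1,\dots,V^\ell:\X\to[0,\infty]$ be measurable, and
let $I$ be the set where all $V^i$ are finite. These functions form a
\emph{quantitative gRSM for $\Phi$ and $\mu$} if $\mu(I)=1$ and there is a
rate $\gamma$ such that the following hold at every $x\in I$.
\begin{enumerate}
\item \emph{Invariance.} $P(x,I)=1$.
\item \emph{No expected increase of $h$.} $Ph(x)\le h(x)$.
\item \emph{Graded decrease.} For each $i$ with $x\notin R^i$,
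\[ PV^i(x)+\gamma\Big(\frac{(1-h(x))\,c^i(x)}{1+V^i(x)}\Big)\le V^i(x). \]
\end{enumerate}
\end{definition}

The function $h$ bounds the probability of failure. The rule
of~\cite{AGIR26} gives up on all trajectories that leave a chosen region,
although some of them may satisfy $\Phi$. Here the obligation to decrease
fades as $h$ approaches~$1$, and no probability is lost.

\begin{theorem}[Proof in Appendix~\ref{app:proofs}]\label{thm:exact}
Every quantitative gRSM for $\Phi$ and $\mu$ satisfies
\[ \PP_\mu[\Phi]\ \ge\ 1-\int h\,\mathrm{d}\mu, \]
and there is always one for which equality holds. If $\PP_\mu[\Phi]=1$, there
is one with $h=0$.
\end{theorem}

\section{Stabilizing Policies and gRSMs on Compact Spaces}\label{sec:control}

We now ask when a policy with a gRSM exists. Unless stated otherwise, in this
section $\U$ is compact, $f(\cdot,\cdot,\omega)$ is continuous for each
$\omega$, and $c$ is given by~\eqref{eq:c}. For Borel $g:\X\to[0,\infty]$,
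write
\[ Qg(x,u)=\EE_{\omega\sim d}\big[g(f(x,u,\omega))\big]. \]

A \emph{history} is a finite sequence $\rho=(x_0,u_0,\omega_0,\dots,x_t)$. We
identify states with histories of length zero. A \emph{controller} $\sigma$
is a Borel stochastic kernel from histories to $\U$, so it may use unbounded
memory and randomization. Under $\sigma$, the successive histories form a
time-homogeneous Markov chain. We denote its kernel by $P^\sigma$ and its law
by $\PP^\sigma_\mu$. The deviation of a history is that of its last state.
The results of Section~\ref{sec:theory} apply to this \emph{history chain}.

\subsection{From controllers to policies}

\begin{theorem}\label{thm:control}
For every initial distribution $\mu$, the following are equivalent.
\begin{enumerate}
\item Some controller $\sigma$ satisfies $\PP^\sigma_\mu[\Stab]=1$.
\item Some policy makes $\Xs$ a.s.\ asymptotically stable from $\mu$.
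\item Some policy has a lower semicontinuous gRSM $V$ with
$\int V\,\mathrm{d}\mu<\infty$.
\end{enumerate}
\end{theorem}

The proof relies on the certificate being a single inequality that can be
solved for $V(x)$ and then minimized over actions. Let $\gamma$ be a
$1$-Lipschitz rate. For $a\in[0,1]$ and $v\ge0$, put
$g_a(v)=v-\gamma(a/(1+v))$. This function is continuous, $g_a(0)\le0$, and
$g_a(v')-g_a(v)\ge v'-v$ whenever $v'\ge v$. So for each $y\in[0,\infty)$
there is a unique $G(a,y)\ge0$ with $g_a(G(a,y))=y$. Set
$G(a,\infty)=\infty$.

The function $G$ is nondecreasing in $y$, and $y\le G(a,y)\le y+1$. If
$v=G(a,y)$ and $v'=G(a',y')$ are finite, then
$|v-v'|\le|g_a(v)-g_a(v')|\le|y-y'|+|g_{a'}(v')-g_a(v')|$. Hence
\begin{equation}\label{eq:Glip}
|G(a,y)-G(a',y')|\le|a-a'|+|y-y'|.
\end{equation}
Finally, since $g_a$ is strictly increasing, \eqref{eq:grsm} is equivalent to
\begin{equation}\label{eq:Gform}
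V(x)\ge G\big(c(x),PV(x)\big)\qquad\text{for all }x.
\end{equation}

\begin{lemma}\label{lem:memory}
Let $W$ be a gRSM with $1$-Lipschitz rate $\gamma$ for the history chain of a
controller $\sigma$. Then some policy has a lower semicontinuous gRSM $V$
such that, for all $x\in\X$, we have $V(x)\le W(x)$ and
\begin{equation}\label{eq:bellman}
V(x)=G\Big(c(x),\ \min_{u\in\U}QV(x,u)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $V_0=0$ and $V_{j+1}(x)=G(c(x),\min_uQV_j(x,u))$. If $V_j$ is bounded and
continuous, then so is $QV_j$, by dominated convergence. Then so is
$V_{j+1}$, by compactness of $\U$ and~\eqref{eq:Glip}. By induction, the
sequence $(V_j)$ is nondecreasing. Hence $V=\sup_jV_j$ and $QV=\sup_jQV_j$
are lower semicontinuous.

We show by induction that $V_j(x)\le W(\rho)$ for every history $\rho$ with
last state~$x$. This is clear for $j=0$. If it holds for $j$, then
\[ P^\sigma W(\rho)\ge\int QV_j(x,u)\,\sigma(\mathrm{d}u\mid\rho)
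   \ge\min_uQV_j(x,u). \]
By~\eqref{eq:Gform} for the history chain,
$W(\rho)\ge G(c(x),P^\sigma W(\rho))\ge V_{j+1}(x)$. In particular, $V\le W$
on $\X$.

Next fix $x$ and let $y=\sup_j\min_uQV_j(x,u)$. Clearly
$y\le\min_uQV(x,u)$. The sets $\{u:QV_j(x,u)\le y\}$ are nonempty, compact
and decreasing in $j$. So they have a common point $u$, and $QV(x,u)\le y$.
Thus $y=\min_uQV(x,u)$. Since $G(a,\cdot)$ is continuous on $[0,\infty]$,
letting $j\to\infty$ in the recursion gives~\eqref{eq:bellman}.

By Proposition~\ref{prop:select}, there is a policy $\pi$ with
$QV(x,\pi(x))=\min_uQV(x,u)$ for all $x$. Under $\pi$, the function $V$
satisfies~\eqref{eq:Gform}, so it is a gRSM. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:control}]
Theorem~\ref{thm:main} gives $(3)\Rightarrow(2)$. Every policy is a
controller, so $(2)\Rightarrow(1)$. Assume~(1). Theorem~\ref{thm:main},
applied to the history chain, gives a gRSM $W$ with
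$\int_\X W\,\mathrm{d}\mu<\infty$. Lemma~\ref{lem:memory} now gives~(3). \qed
\end{proof}

\begin{remark}
Compactness of $\U$ cannot be dropped. Let $\X=[0,1]$, $\Xs=\{0\}$,
$\U=(0,1]$ and $f(x,u,\omega)=\max\{0,1-\omega/u\}$, with $\omega$ uniform on
$[0,1]$. Given the past and $u_t$, the events $x_{t+1}>0$ and $x_{t+1}>1/2$
have probabilities $u_t$ and $u_t/2$. So the controller $u_t=2^{-t}$
stabilizes a.s. Under a policy $\pi$, the conditional Borel--Cantelli lemma
shows that, a.s.\ on $\Stab$, we have $\sum_tu_t<\infty$ and hence $x_t=0$
for all large $t$. But then $u_t=\pi(0)>0$ for all large $t$, contradicting
$\sum_tu_t<\infty$. So every policy stabilizes with probability~$0$.
\end{remark}

\subsection{One certificate for all initial states}

An sRSM is a single Lipschitz function meant to cover the whole state space.
We recover both features under an assumption on the noise. Call the noise
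\emph{$L$-smoothing} if
\[ |Qg(x,u)-Qg(x',u)|\le L\|x-x'\|_1 \]
for all Borel $g:\X\to[0,1]$, all $x,x'\in\X$ and all $u\in\U$.

This holds for some $L$ whenever $f(x,u,\omega)=\Pi(F(x,u)+\omega)$, where
$F$ is Lipschitz, $\Pi:\mathbb{R}^n\to\X$ is continuous, and $\omega$ has a
compactly supported Lipschitz density $\varphi$. Indeed, the left-hand side
is then at most
$\int|\varphi(z-F(x,u))-\varphi(z-F(x',u))|\,\mathrm{d}z$. Both benchmarks
of~\cite{ACHLZ23} have this form when successor states are clipped to the
state space, since their noise is an invertible linear image of independent
triangular variables.

\begin{theorem}\label{thm:lipschitz}
Let $\X$ be compact and let the noise be $L$-smoothing. The following are
equivalent.
\begin{enumerate}
\item Some controller $\sigma$ satisfies $\PP^\sigma_x[\Stab]=1$ for all
$x\in\X$.
\item Some policy makes $\Xs$ globally a.s.\ asymptotically stable.
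\item Some policy has a gRSM $V:\X\to[0,1]$ with Lipschitz constant $1+L$.
\end{enumerate}
\end{theorem}

\begin{proof}
As before, $(3)\Rightarrow(2)\Rightarrow(1)$. Assume~(1) and fix $u^*\in\U$.
Let $\sigma'$ play $u^*$ at time~$0$ and then follow $\sigma$ as if $x_1$
were the initial state. Let $v_{k,\lambda}$ and $v'_{k,\lambda}$ be the
functions~\eqref{eq:vk} for the history chains of $\sigma$ and $\sigma'$.
Since $1-e^{-\lambda(a+b)}\le\lambda a+1-e^{-\lambda b}$ for $a,b\ge0$, we
have
\[ v'_{k,\lambda}(x)\le\lambda+Qv_{k,\lambda}(x,u^*)
   \qquad\text{for all }x\in\X. \]
By~(1), $v_{k,\lambda}\downarrow0$ pointwise on $\X$ as $\lambda\downarrow0$.
So the functions $Qv_{k,\lambda}(\cdot,u^*)$ also decrease pointwise to~$0$.
They are continuous because the noise is smoothing, and by Dini's theorem
they converge uniformly.

We may therefore choose $\lambda_1\ge\lambda_2\ge\dots>0$ with
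$v'_{k,\lambda_k}\le2^{-k}$ on $\X$. By Claim~2 in the proof of
Theorem~\ref{thm:main}, $W=\sum_kv'_{k,\lambda_k}$ is a gRSM for the history
chain of $\sigma'$, and $W\le1$ on $\X$. Lemma~\ref{lem:memory} gives a
policy with a gRSM $V:\X\to[0,1]$ that satisfies~\eqref{eq:bellman}. Each
$QV(\cdot,u)$ is $L$-Lipschitz, hence so is their minimum. As $c$ is
$1$-Lipschitz, \eqref{eq:Glip} and~\eqref{eq:bellman} show that $V$ is
$(1+L)$-Lipschitz. \qed
\end{proof}

The theorem also applies to the verification of a given Lipschitz policy in
the systems $\Pi(F(x,u)+\omega)$ above. One absorbs the policy into $F$ and
takes $\U$ to be a single point.

Without smoothing, a globally stable system may need different gRSMs for
different initial states. Call $K\subseteq\X$ \emph{tight} if, for each
$\eta\in(0,1]$, we have $\sup_{x\in K}\PP_x[\Out_\eta\ge t]\to0$ as
$t\to\infty$.

\begin{theorem}[Proof in Appendix~\ref{app:global}]\label{thm:global}
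\begin{enumerate}
\item For any Markov kernel and any measurable deviation, an everywhere
finite gRSM exists if and only if $\X$ is a countable union of tight sets.
\item There is an uncontrolled system with Lipschitz dynamics on a compact
set $\X\subseteq\mathbb{R}$ in which every trajectory converges to
$\Xs=\{0\}$, but no gRSM is finite everywhere. Moreover, every gRSM that is
finite at~$0$ is discontinuous at~$0$.
\end{enumerate}
\end{theorem}

Thus the certificate in Theorem~\ref{thm:main} must be allowed to depend on
$\mu$. In Theorem~\ref{thm:control}, lower semicontinuity cannot be improved
to continuity. In Theorem~\ref{thm:lipschitz}, the assumption on the noise
cannot be omitted.

\paragraph{Limitations} Our completeness results are existence theorems, and
we give no learning algorithm. The policies that we construct are Borel and
need not be continuous. Also, \eqref{eq:grsm} is a non-strict inequality
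where $c=0$. The grid-based verifier of~\cite{ACHLZ23} needs a positive
margin, so it cannot be applied to gRSMs unchanged.

\section{Related Work}\label{sec:related}

\paragraph{Stability for stochastic systems} Teel, Hespanha and
Subbaraman~\cite{THS14} construct continuous Lyapunov functions for global
asymptotic stability in probability. That property also requires trajectories
starting near the target to remain near it with high probability, which we do
not assume. The persistence rule of Chakarov, Voronin and
Sankaranarayanan~\cite{CVS16} asks for a fixed expected decrease outside
$\Xs$ and no expected increase inside. Such a function is a gRSM with a
linear rate. Our soundness arguments are standard applications of
supermartingale convergence, in the style of Robbins and
Siegmund~\cite{RS71}.

\paragraph{Probabilistic program analysis} Progress conditions that weaken as
the certificate grows are due to McIver, Morgan, Kaminski and
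Katoen~\cite{MMKK18}. Their expected decrease form is due to Kenyon-Roberts
and Ong~\cite{KO21}; see also~\cite{KR24}. For termination, a finite gRSM is
essentially their antitone ranking function, and we claim no priority for
that special case. Complete reachability rules that pair a supermartingale
with a variant are known for countable~\cite{MS25}, weak Feller~\cite{MSS24}
and general~\cite{LMSS26} chains. Summing supermartingales along a rapidly
vanishing sequence, as we do in Theorem~\ref{thm:main}, is a device
from~\cite{MSZ78} that also underlies~\cite{MS25}. Discounted values appear
as reachability certificates in~\cite{UHH17}.

\paragraph{Certificates for $\omega$-regular properties} Sound
supermartingale rules were given in~\cite{AGR24} for the almost-sure case
and, for instance, in~\cite{HMSZ25} for the quantitative case. Antitone
ranking conditions are used in this setting in~\cite{TQZ26}. The closest
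completeness results are~\cite{AGIR26,KU26}, discussed in
Section~\ref{sec:intro}. The certificates of~\cite{KU26} record the whole
distribution of a number of visits. Our construction compresses such
distributions into one real number by summing values of their Laplace
transforms.

\paragraph{Memoryless control} For finitely branching countable Markov
decision processes, memoryless deterministic strategies are known to suffice
for co-B\"uchi~\cite{KMSW17} and $\liminf$ threshold~\cite{MM23} objectives.
Theorem~\ref{thm:control} treats almost-sure convergence with uncountable
state and action spaces, and it also produces a certificate. It is a
stochastic counterpart of the principle that asymptotic controllability
implies feedback stabilization~\cite{CLSS97}. The iteration in
Lemma~\ref{lem:memory} is a nonlinear version of value iteration for
semicontinuous models with nonnegative costs~\cite{BS78}.

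\section{Conclusion}\label{sec:conclusion}

Stabilizing ranking supermartingales do not imply almost-sure asymptotic
stability. Graded ranking supermartingales characterize it, and one further
function gives exact probabilities for stability and for $\omega$-regular
properties. For continuous dynamics and compact action spaces, restricting
the search to state feedback policies with a gRSM loses no system that can be
stabilized from the given initial distribution. Designing a learner and a
verifier for these certificates is left open.

\begin{thebibliography}{99}

\bibitem{AGIR26}
Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete $\omega$-regular
supermartingale certificates. In: LICS (2026), arXiv:2605.21134

\bibitem{AGR24}
Abate, A., Giacobbe, M., Roy, D.: Stochastic omega-regular verification and
control with supermartingales. In: CAV (2024), arXiv:2405.17304

\bibitem{ACHLZ23}
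Ansaripour, M., Chatterjee, K., Henzinger, T.A., Lechner, M.,
\v{Z}ikeli\'c, \DJ.: Learning provably stabilizing neural controllers for
discrete-time stochastic systems. In: ATVA (2023), arXiv:2210.05304

\bibitem{BS78}
Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete Time
Case. Academic Press (1978)

\bibitem{CS13}
Chakarov, A., Sankaranarayanan, S.: Probabilistic program analysis with
martingales. In: CAV (2013)

\bibitem{CVS16}
Chakarov, A., Voronin, Y., Sankaranarayanan, S.: Deductive proofs of almost
sure persistence and recurrence properties. In: TACAS (2016)

\bibitem{CLSS97}
Clarke, F.H., Ledyaev, Y.S., Sontag, E.D., Subbotin, A.I.: Asymptotic
controllability implies feedback stabilization. IEEE Trans. Autom. Control
\textbf{42}(10) (1997)

\bibitem{HMSZ25}
Henzinger, T.A., Mallik, K., Sadeghi, P., \v{Z}ikeli\'c, \DJ.:
Supermartingale certificates for quantitative omega-regular verification and
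control. In: CAV (2025), arXiv:2505.18833

\bibitem{KR24}
Kenyon-Roberts, A.: Termination and Semantics of Probabilistic Lambda
Calculus. DPhil thesis, University of Oxford (2024)

\bibitem{KO21}
Kenyon-Roberts, A., Ong, C.H.L.: Supermartingales, ranking functions and
probabilistic lambda calculus. In: LICS (2021), arXiv:2102.11164

\bibitem{KMSW17}
Kiefer, S., Mayr, R., Shirmohammadi, M., Wojtczak, D.: Parity objectives in
countable MDPs. In: LICS (2017)

\bibitem{KU26}
Kura, S., Unno, H.: A hierarchy of supermartingales for $\omega$-regular
verification. Proc. ACM Program. Lang. \textbf{10}(PLDI) (2026)

\bibitem{LMSS26}
Labbadi, M., Majumdar, R., Sathiyanarayana, V.R., Soudjani, S.: Formal
reasoning about performance models. arXiv:2609.37728 (2026)

\bibitem{LZCH22}
Lechner, M., \v{Z}ikeli\'c, \DJ., Chatterjee, K., Henzinger, T.A.: Stability
verification in stochastic control systems via neural network
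supermartingales. In: AAAI (2022)

\bibitem{MS25}
Majumdar, R., Sathiyanarayana, V.R.: Sound and complete proof rules for
probabilistic termination. Proc. ACM Program. Lang. \textbf{9}(POPL) (2025)

\bibitem{MSS24}
Majumdar, R., Sathiyanarayana, V.R., Soudjani, S.: Necessary and sufficient
certificates for almost sure reachability. IEEE Control Syst. Lett.
\textbf{8} (2024)

\bibitem{MM23}
Mayr, R., Munday, E.: Strategy complexity of point payoff, mean payoff and
total payoff objectives in countable MDPs. Log. Methods Comput. Sci.
\textbf{19}(1) (2023)

\bibitem{MMKK18}
McIver, A., Morgan, C., Kaminski, B.L., Katoen, J.P.: A new proof rule for
almost-sure termination. Proc. ACM Program. Lang. \textbf{2}(POPL) (2018)

\bibitem{MSZ78}
Mertens, J.F., Samuel-Cahn, E., Zamir, S.: Necessary and sufficient
conditions for recurrence and transience of Markov chains, in terms of
inequalities. J. Appl. Probab. \textbf{15}(4) (1978)

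\bibitem{RS71}
Robbins, H., Siegmund, D.: A convergence theorem for non negative almost
supermartingales and some applications. In: Optimizing Methods in Statistics.
Academic Press (1971)

\bibitem{TQZ26}
Takisaka, T., Qing, H., Zhang, L.: Weakly non-negative supermartingales for
omega-regular verification. arXiv:2607.17798 (2026)

\bibitem{THS14}
Teel, A.R., Hespanha, J.P., Subbaraman, A.: A converse Lyapunov theorem and
robustness for asymptotic stability in probability. IEEE Trans. Autom.
Control \textbf{59}(9) (2014)

\bibitem{UHH17}
Urabe, N., Hara, M., Hasuo, I.: Categorical liveness checking by corecursive
algebras. In: LICS (2017), arXiv:1704.04872

\bibitem{W91}
Williams, D.: Probability with Martingales. Cambridge University Press (1991)

\end{thebibliography}

\appendix

\section{Results from Martingale Theory and Measurable Selection}
\label{app:tools}

\begin{proposition}\label{prop:mart}
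Let $(Y_t)$ and $(D_t)$ be $[0,\infty]$-valued processes adapted to a
filtration $(\mathcal{F}_t)$. Suppose that a.s.\ $Y_0<\infty$ and
$\EE[Y_{t+1}\mid\mathcal{F}_t]+D_t\le Y_t$ for all $t$. Then:
\begin{enumerate}
\item $\EE[\sum_tD_t]\le\EE[Y_0]$, and $\PP[\sup_tY_t\ge r]\le\EE[Y_0]/r$ for
all $r>0$.
\item Almost surely, $\sum_tD_t<\infty$, $\sup_tY_t<\infty$ and $(Y_t)$
converges.
\end{enumerate}
\end{proposition}

For integrable $Y_0$, the bound on $\sum_tD_t$ follows by taking expectations
and telescoping. The statements on $(Y_t)$ are the maximal inequality and the
convergence theorem for nonnegative supermartingales~\cite{W91}. For general
$Y_0$, multiply both processes by the indicator of $\{Y_0\le j\}$ and let
$j\to\infty$.

We also use L\'evy's conditional Borel--Cantelli lemma~\cite{W91}: up to a
null set, events $E_{t+1}\in\mathcal{F}_{t+1}$ occur infinitely often exactly
when $\sum_t\PP[E_{t+1}\mid\mathcal{F}_t]=\infty$.

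\begin{proposition}[{\cite[Proposition~7.33]{BS78}}]\label{prop:select}
Let $\X$ be metrizable, let $\U$ be nonempty, compact and metrizable, and let
$q:\X\times\U\to[0,\infty]$ be lower semicontinuous. Then there is a Borel
map $\pi:\X\to\U$ with $q(x,\pi(x))=\min_uq(x,u)$ for all $x$.
\end{proposition}

\section{Proofs of Theorem~\ref{thm:bound} and Theorem~\ref{thm:exact}}
\label{app:proofs}

\begin{proof}[of Theorem~\ref{thm:bound}]
Let $D=\sum_t\gamma\big(c(x_t)/(1+V(x_t))\big)$. By
Proposition~\ref{prop:mart}, $\EE_x[D]\le V(x)$ and
$\PP_x[\sup_tV(x_t)>r]\le V(x)/r$. On the event $\sup_tV(x_t)\le r$, we have
\[ D\ge\Out_\eta\cdot\gamma\big(\eta/(1+r)\big). \]
Markov's inequality for $D$ gives the first item. Taking $r=\Gamma$ and
expectations gives the second. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
\emph{Soundness.} Since $\mu(I)=1$, condition~1 shows that the trajectory
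a.s.\ stays in $I$. By condition~2, $h(x_t)$ is a bounded supermartingale. It
converges a.s.\ to a limit $h_\infty\in[0,1]$ with
$\EE_\mu[h_\infty]\le\int h\,\mathrm{d}\mu$. Hence
\[ \PP_\mu[h_\infty<1]\ge1-\int h\,\mathrm{d}\mu. \]
It suffices to show that $\Phi$ holds a.s.\ on $\{h_\infty<1\}$.

Fix $i$ and $j\ge0$, and let $T_j=\inf\{t\ge j:x_t\in R^i\}$. For $t\ge j$,
put
\[ Y_t=V^i(x_{\min\{t,T_j\}}),\qquad
   D_t=\mathbf{1}_{\{t<T_j\}}\,
   \gamma\Big(\frac{(1-h(x_t))\,c^i(x_t)}{1+V^i(x_t)}\Big). \]
We have $Y_j<\infty$ a.s. By condition~3, Proposition~\ref{prop:mart} applies
to these processes from time $j$ on. As in Claim~1, it follows that
$(1-h(x_t))\,c^i(x_t)\to0$ a.s.\ on $\{T_j=\infty\}$. If also $h_\infty<1$,
then $c^i(x_t)\to0$. A trajectory that visits $R^i$ finitely often has
$T_j=\infty$ for some $j$. There are countably many pairs $(i,j)$, so $\Phi$
holds a.s.\ on $\{h_\infty<1\}$.

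\medskip\noindent\emph{Completeness.} Let $h(x)=1-\PP_x[\Phi]$. Then
$1-\int h\,\mathrm{d}\mu=\PP_\mu[\Phi]$. Deleting the first state of a
trajectory does not affect membership in $\Phi$, so $Ph=h$. Let
$\nu=\sum_{t\ge0}2^{-t-1}\mu P^t$, where $\mu P^t$ is the law of $x_t$.

Fix $i$ and write $c=c^i$ and $R=R^i$. Let $T=\inf\{t\ge0:x_t\in R\}$ and let
$c_k$ be as in~\eqref{eq:ck}. In place of~\eqref{eq:vk}, define
\begin{gather*}
C_k=\sum_{0\le t<T}c_k(x_t),\qquad q_k(x)=\PP_x[C_k<\infty],\\
w_{k,\lambda}(x)=\EE_x\big[e^{-\lambda C_k}\big],\qquad
v_{k,\lambda}=q_k-w_{k,\lambda}.
\end{gather*}
On $\Phi$, either $T<\infty$ or $c(x_t)\to0$, and in both cases $C_k<\infty$.
Thus $q_k\ge1-h$. Also $0\le v_{k,\lambda}\le1$, and
$v_{k,\lambda}\downarrow0$ pointwise as $\lambda\downarrow0$. Choose
$\lambda_1\ge\lambda_2\ge\dots>0$ with
$\int v_{k,\lambda_k}\,\mathrm{d}\nu\le2^{-k}$. Write $v_k,w_k$ for the
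corresponding functions, and let $V^i=\sum_kv_k$. Then $V^i$ is finite
$\nu$-almost everywhere.

Outside $R$, the Markov property gives $q_k=Pq_k$ and
$w_k=e^{-\lambda_kc_k}Pw_k$. So outside $R$ we have
\begin{equation}\label{eq:drift2}
v_k-Pv_k=(e^{\lambda_kc_k}-1)\,w_k\ \ge\
\lambda_kc_k\max\{0,\,1-h-v_k\}.
\end{equation}
Let $x\notin R$ with $V^i(x)<\infty$. Summing~\eqref{eq:drift2} over $k$
gives $PV^i(x)\le V^i(x)$. Suppose that
$s=(1-h(x))\,c(x)/(1+V^i(x))$ is positive, and let $N=\lceil1/s\rceil$. Then
\[ c(x)\ge1/N,\qquad 1-h(x)\ge1/N,\qquad V^i(x)<N. \]
Among the $2N^2$ indices $k=N+1,\dots,N+2N^2$, there is therefore one with
$v_k(x)<1/(2N)$. For this index, $c_k(x)=1$ and $k\le3N^2$.
By~\eqref{eq:drift2},
\[ V^i(x)-PV^i(x)\ \ge\ \frac{\lambda_{3N^2}}{2N}\ =:\ \gamma^i(s). \]
With $\gamma^i(0)=0$, this defines a rate. Then $\gamma=\min_i\gamma^i$ is a
rate too, and condition~3 holds on the set $S$ where all $V^i$ are finite.

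It remains to ensure invariance. Let
\[ I=\{x:\PP_x[x_t\in S\text{ for all }t\ge0]=1\}. \]
This is a measurable subset of $S$. Since $\nu(S)=1$, we have $\mu(I)=1$. By
the Markov property, $P(x,I)=1$ for $x\in I$. Redefine every $V^i$ to be
$\infty$ outside $I$. This changes neither $V^i$ nor $PV^i$ on $I$, so all
conditions of Definition~\ref{def:quant} hold.

Finally, let $\PP_\mu[\Phi]=1$. Since $Ph=h$, we have
$\int h\,\mathrm{d}\nu=\int h\,\mathrm{d}\mu=0$. We may therefore replace $S$
by $S\cap\{h=0\}$ in the previous paragraph. Then $h$ vanishes on $I$ and can
be replaced by the zero function. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

\paragraph{First item} Let $V$ be an everywhere finite gRSM. The sets
$\{V\le j\}$, $j\in\mathbb{N}$, cover $\X$. Each is tight, as one sees by
letting first $t\to\infty$ and then $r\to\infty$ in Theorem~\ref{thm:bound}.

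Conversely, let $\X=\bigcup_kK_k$ with each $K_k$ tight. Finite unions of
tight sets are tight, so we may assume $K_1\subseteq K_2\subseteq\cdots$. For
every $t>0$, the functions~\eqref{eq:vk} satisfy
\[ v_{k,\lambda}(x)\le\lambda t+\PP_x[\Out_{1/(2k)}\ge t]. \]
So we can choose $\lambda_1\ge\lambda_2\ge\dots>0$ with
$v_{k,\lambda_k}\le2^{-k}$ on $K_k$. Every state lies in all but finitely
many $K_k$. Hence the gRSM of Claim~2 is finite everywhere.

\paragraph{Second item: the system} Write $\bar1$ for the digit $-1$.
Identify a sequence $s=s_0s_1\cdots$ of digits in $\{\bar1,0,1\}$ with the
number $\sum_is_i4^{-i}$. If $s$ and $s'$ first differ at position $j$, then
\begin{equation}\label{eq:digits}
\tfrac13\,4^{-j}\le|s-s'|\le\tfrac83\,4^{-j}.
\end{equation}

Let $A$ be the set of $0/1$-sequences with the following property for every
$k$: if the sequence contains at least $k$ ones, then any two of its ones are
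at least $k$ positions apart. A violation is visible in a finite prefix, so
$A$ is closed. It is invariant under the shift that deletes the first digit.
Each of its members has finitely many ones. It contains the sequences
\[ y_k=(0^k1)^k\,0^\infty,\qquad k\ge0. \]
Let $B$ be the set of sequences $0^k\,\bar1\,b$, where $k\ge0$ and $b$ is any
$0/1$-sequence. The closure of $B$ is $B\cup\{0\}$, so $\X=A\cup B$ is
compact.

The disturbance $\omega$ is uniform on $\{0,1\}$. On $A$, the map
$f(\cdot,\omega)$ is the shift. On $B$, it is given by
\[ f(0^k\,\bar1\,b_0b_1b_2\cdots,\ \omega)=
\begin{cases}
y_k, & \text{if } b_0=\omega=1,\\
0^{k+1}\,\bar1\,b_1b_2\cdots, & \text{otherwise.}
\end{cases} \]
A trajectory that enters $A$ reaches the fixed point $0$ in finitely many
steps. A trajectory that stays in $B$ gains a leading zero at every step. So
every trajectory converges to~$0$.

\paragraph{Second item: Lipschitz continuity} We check that the first $j$
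digits of $f(s,\omega)$ are determined by $\omega$ and $s_0,\dots,s_j$.
\begin{itemize}
\item If $s_0\cdots s_j$ is $0^{j+1}$ or $0^j\bar1$, then the image starts
with $0^j$.
\item If the first nonzero digit among $s_0,\dots,s_j$ is $1$, then $s\in A$
and the image is the shift of $s$.
\item If the first nonzero digit is $\bar1$, at a position $k<j$, then
$b_0=s_{k+1}$ is known. Depending only on $b_0$ and $\omega$, the image is
either $y_k$, or $s$ with $s_ks_{k+1}$ replaced by $0\bar1$.
\end{itemize}
By~\eqref{eq:digits}, each $f(\cdot,\omega)$ is $32$-Lipschitz. Since $\X$ is
bounded and $\omega\in\{0,1\}$, the map $f$ is jointly Lipschitz.

\paragraph{Second item: the gRSMs} Let $V$ be a gRSM with rate $\gamma$. The
trajectory from $y_k$ is deterministic, so $V$ does not increase along it. It
visits $k$ states with first digit~$1$, and these have deviation~$1$. Hence
$V(y_k)\le r<\infty$ implies $k\,\gamma(1/(1+r))\le r$. It follows that
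$V(y_k)\to\infty$. Since $y_k\to0$, the function $V$ cannot be both finite
and continuous at~$0$.

Choose $k_1<k_2<\cdots$ with $V(y_{k_j})\ge2^j$. Let $b=b_0b_1\cdots$ have
ones exactly at the positions $k_j$, and let
$z_k=0^k\,\bar1\,b_kb_{k+1}\cdots$. If $b_k=0$, the state $z_k$ moves to
$z_{k+1}$. If $b_k=1$, it moves to $y_k$ or $z_{k+1}$ with probability $1/2$
each. Applying $V\ge PV$ at $z_0,z_1,\dots,z_{k_J}$ gives
\[ V(z_0)\ge\sum_{j=1}^{J}2^{-j}\,V(y_{k_j})\ge J \]
for every $J$. Hence $V(z_0)=\infty$. \qed

\end{document}
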